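# On Re-optimized Linearizations of Syntactic Tree Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we determine how many fragments must be kept from a syntactic tree kernel machine when their weights may be learned anew. If the normalized kernel separates $\ell$ trees with margin $\gamma$, the worst-case number of fragments needed to separate them is $\Theta(\sqrt{\ell}/\gamma)$. It falls to $\Theta(\gamma^{-2}\log(\gamma^2\ell))$ if feature values may be clipped, or if the kernel is not normalized and no tree repeats a production. We give matching bounds for every limit on repetitions, and the full trade-off with the number of training mistakes. The upper bounds depend neither on the size of the trees nor on the decay factor, and they are attained in polynomial time.

## 1 Introduction

A tree kernel machine is a linear classifier over exponentially many tree fragments. Linearization replaces it with a classifier over a short list of fragments, which is cheaper to apply and can be inspected.

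Pighin and Moschitti (2010) (P&M) consider two linearized models. LIN keeps the weights that the kernel machine gave to the selected fragments, whereas OPT learns new ones. Their theory concerns LIN: the decay factor concentrates the gradient norm on small fragments, and discarding little norm loses little margin. Their best results, however, come from OPT, in a regime that this argument does not reach. The argument needs the discarded part of the unit gradient to have norm below the margin. In their Table 1, that norm is about 0.8 and the margin is below 0.1.

In this paper, we ask what determines the number of fragments that OPT needs. The value of a feature is the product of a count, a decay term and a normalizing term. We show that, once the margin is given, the decay term does not affect the worst-case order of growth, while each of the other two can raise it from $\log\ell$ to $\sqrt\ell$. In particular, we provide: (i) upper bounds in terms of the sample size, the margin, the largest count and the number of tolerated mistakes; (ii) a polynomial-time algorithm that attains them by sampling fragments and then thinning the sample; and (iii) training sets on which all the bounds are tight.

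In the remainder: Section 2 fixes the setting; Section 3 states the main theorem and proves the upper bounds; Section 4 discusses earlier work; Section 5 gives the algorithm; Section 6 proves the lower bounds; Section 7 concludes.

## 2 Linearized Models in Tree Kernel Spaces

### 2.1 Fragments and Feature Vectors

Trees are finite, ordered and labeled, and have at least one production. A *fragment* $f$ is a connected part of a tree made of $s(f)\ge1$ complete productions. Let $\chi_f(n)$ be 1 if $f$ occurs with its root at node $n$ and 0 otherwise, and let $t(f)$ be the number of occurrences of $f$ in the tree $t$.

For a decay factor $0<\lambda\le1$, the syntactic tree kernel is the scalar product of the vectors
$$\phi(t)^{(f)}=t(f)\,\lambda^{s(f)/2}$$
(P&M, Theorem 1). The quantities $\Delta(n,n')=\sum_f\lambda^{s(f)}\chi_f(n)\chi_f(n')$, and hence the kernel, are computable in polynomial time (Collins and Duffy, 2002).

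The **normalized** kernel represents $t$ by $\vec x=\phi(t)/\|\phi(t)\|$. The **plain** kernel represents it by $\vec x=\phi(t)/R$, where $R$ is the largest norm in the training set. The *multiplicity* of a tree is the largest number of occurrences of a single production in it. It bounds $t(f)$ for every $f$.

### 2.2 Margins and Sparse Classifiers

A training set consists of $\ell$ trees with vectors $\vec x_i$ and labels $y_i=\pm1$, both labels being present. It *has margin* $\gamma>0$ if
$$y_i(\vec w\cdot\vec x_i+b)\ge\gamma\quad\text{for all } i \tag{1}$$
for some $b$ and some unit vector $\vec w$. This forces $|b|\le1$ and $\gamma\le1$. The hard-margin SVM supplies such a $\vec w$ as a linear combination of the $\vec x_i$.

For a set $I$ of fragments, **linear** and **clipped** classifiers on $I$ have the scores
$$\sum_{f\in I}v_f\,x^{(f)}+v_0\qquad\text{and}\qquad\sum_{f\in I}v_f\min\{x^{(f)},\sigma_f\}+v_0 ,$$
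respectively, with arbitrary real weights and thresholds $\sigma_f>0$. An example is a *mistake* if its label times its score is not positive.

The linear classifiers are the candidates among which OPT chooses. As in P&M's Lemma 1, selection is a projection, so the vectors are not normalized again afterwards.

## 3 Selecting from Exponentially Large Spaces

Suppose that $k\ge0$ training mistakes are tolerated. Put
$$Z=\min\{\ell/k,\ \gamma\sqrt\ell\},$$
with $\ell/0=\infty$, and define $H$ by Table 1.

| | Kernel | Classifier | Multiplicity | $H$ |
|---|---|---|---|---|
| (a) | normalized | linear | any | $Z$ |
| (b) | plain | linear | at most $\tau$ | $\min\{Z,\ \tau\ln Z/\ln(1+\tau)\}$ |
| (c) | either | clipped | any | $\ln Z$ |

*Table 1: The three settings. The worst-case number of fragments is $\Theta(H/\gamma^2)$.*

**Theorem 1.** *The following hold in each setting of Table 1.*

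*(i) Let $0<\lambda\le1$ and $Z\ge2$. Every training set of $\ell$ trees with margin $\gamma$ admits a classifier on $O(H/\gamma^2)$ fragments that makes at most $k$ mistakes. The implied constant is absolute, and the classifier can be computed from the SVM in expected polynomial time.*

*(ii) For every $0<\lambda<1$ there is $c>0$ with the following property. Whenever $\gamma\le c$ and $Z\ge768$, there is a training set of $\ell$ trees with margin $\gamma$ on which every classifier with at most $cH/\gamma^2$ fragments makes more than $k$ mistakes. In (a) and (c), its trees have multiplicity 1.*

**Remark 1.** *In (a), the worst-case number of mistakes with $N$ fragments decreases like $\ell/(\gamma^2N)$ until $N$ is of order $\sqrt\ell/\gamma$. Within a further constant factor in $N$, it drops from order $\sqrt\ell/\gamma$ to zero.*

### 3.1 The Vote of a Random Fragment

Let $J$ be a random fragment with $\Pr(J=f)=(w^{(f)})^2$. Fix a labeled tree, not necessarily in the training set, with $\|\vec x\|\le1$ and $y(\vec w\cdot\vec x+b)\ge\gamma$. Then $\xi=x^{(J)}/w^{(J)}$ satisfies
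$$\mathbb E\,\xi=\vec w\cdot\vec x,\qquad \mathbb E\,\xi^2\le1. \tag{2}$$
We use two ways of replacing $\xi$ by a variable $\psi$ with $|\psi|\le\min\{|\xi|,2T/\gamma\}$, where $T\ge1$ is a parameter.

**Clipping.** Let $M=2T/\gamma$ and $\psi=\min\{x^{(J)},M|w^{(J)}|\}/w^{(J)}$. Since $|\xi-\psi|=(|\xi|-M)^+\le\xi^2/(4M)$,
$$\mathbb E|\xi-\psi|\le\gamma/(8T). \tag{3}$$

**Filtering.** In setting (b), take $T=\tau$. Let $\psi=\xi$ if $\lambda^{s(J)/2}/R\le2|w^{(J)}|/\gamma$, and $\psi=0$ otherwise. The test does not involve the tree, so $\psi$ is linear in $\vec x$. Counts are at most $\tau$, so $|\psi|\le2\tau/\gamma$. If $\psi\ne\xi$, the count of $J$ is at least 1 and $|\xi|>2/\gamma$. Hence $\mathbb E|\xi-\psi|\le(\gamma/2)\,\mathbb E\xi^2\le\gamma/2$.

**Lemma 1.** *For either choice of $\psi$, let*
$$U=y(\psi+b),\qquad \theta=\frac{\gamma\ln(1+T)}{12T},\qquad \kappa_T=\frac{\theta\gamma}{4}=\frac{\gamma^2\ln(1+T)}{48T}.$$
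*Then $|\theta U|\le\frac14\ln(1+T)$ and $\mathbb E\,e^{-\theta U}\le1-\kappa_T$.*

*Proof.* We have $\mathbb EU\ge\gamma/2$, $\mathbb EU^2\le4$ and $|U|\le3T/\gamma$. The last bound gives $|\theta U|\le\omega:=\frac14\ln(1+T)$. By Taylor's theorem,
$$\mathbb E\,e^{-\theta U}\le1-\theta\gamma/2+2\theta^2e^{\omega}.$$
Moreover, $\omega e^\omega\le e^\omega\sinh\omega=(\sqrt{1+T}-1)/2\le T/4$. Since $\theta=\gamma\omega/(3T)$, it follows that $2\theta e^\omega\le\gamma/6$, which proves the claim. □

**Theorem 2.** *Draw $N$ independent copies of $J$, and let $\xi_j,\psi_j$ be the corresponding variables for a labeled tree as above. The probability of a mistake on this tree is at most*

- *$1/(\gamma^2N)$ for the linear score $\sum_j(\xi_j+b)$;*
- *$e^{-\kappa_\tau N}$ for the linear score $\sum_j(\psi_j+b)$ with filtering;*
- *$e^{-\kappa_1N}$ for the clipped score $\sum_j(\psi_j+b)$ with $T=1$.*

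*Proof.* The first bound is Chebyshev's inequality with Eq. 2. For the others, Lemma 1 gives $\Pr(\sum_jU_j\le0)\le\mathbb E\,e^{-\theta\sum_jU_j}\le(1-\kappa_T)^N$. □

**Remark 2.** *The theorem also controls test error. For the normalized kernel and any distribution of labeled trees, $O(\gamma^{-2}\ln(2/\varepsilon))$ sampled and clipped fragments give expected error at most $\varepsilon+\Pr[y(\vec w\cdot\vec x+b)<\gamma]$. This holds however little of the gradient norm they carry.*

### 3.2 Removing the Last Mistakes

To avoid all mistakes in setting (a), Theorem 2 would require about $\ell/\gamma^2$ fragments. The next lemma does better. Informally, each mistake that sampling is expected to make can be avoided at the price of a constant number of additional fragments.

**Lemma 2.** *Let $A_i\in\mathbb R^D$ and $O_i\in\mathbb R_{\ge0}^D$ for $i=1,\dots,\ell$, and let $\delta>0$. For $z\in[0,1]^D$ define*
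$$P_i(z)=e^{\delta/2}\prod_{j=1}^D\bigl(1-z_j+z_je^{-A_{ij}}\bigr)^{1/2},\qquad F_i(z)=P_i(z)+\frac2\delta\,O_i\cdot z .$$
*Suppose that $F_i(z^0)\le1$ for all $i$. Then there is $z\in[0,1]^D$ with $(A_i-O_i)\cdot z>0$ for all $i$, and with at most*
$$4\sum_jz^0_j+8\sum_iF_i(z^0)$$
*nonzero coordinates. It can be found in time polynomial in $K=\max_{i,j}\{4,\ell,D,1/\delta,e^{|A_{ij}|},O_{ij}\}$.*

Here and below, operations on reals, including elementary functions, have unit cost.

*Proof.* By convexity, $1-z_j+z_je^{-A_{ij}}\ge e^{-z_jA_{ij}}$. Thus $F_i(z)\le1$ implies $A_i\cdot z\ge\delta$ and $O_i\cdot z\le\delta/2$, and so
$$(A_i-O_i)\cdot z\ge\delta/2. \tag{4}$$

We start at $z^0$ and move in steps of length $\eta=K^{-8}$, keeping Eq. 4 true for all $i$. We also maintain a set $C$ of *locked* rows, initially empty. The potential is
$$\Psi=\sum_j(2z_j-z_j^2)+4\sum_{i\notin C}F_i(z)+2|C|.$$

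Each iteration first locks every row with $F_i(z)\ge1/2$, which does not increase $\Psi$. Call a coordinate *free* if $\eta\le z_j\le1-\eta$, and let $n$ be the number of free coordinates. If $n\le2|C|$, we stop. Otherwise we take a step as follows.

*The direction.* Put
$$q_{ij}=\frac{e^{-A_{ij}}-1}{1-z_j+z_je^{-A_{ij}}},$$
so that $|q_{ij}|\le K$. Differentiation gives $\partial_j\partial_{j'}P_i=P_iq_{ij}q_{ij'}/4$ for $j\ne j'$, and $\partial_j^2P_i=-P_iq_{ij}^2/4$. On the free coordinates, the Hessian of $4\sum_{i\notin C}F_i$ is therefore
$$Q-2\operatorname{diag}Q,\qquad\text{where } Q=\sum_{i\notin C}P_i\,q_iq_i^{\top}\succeq0 .$$

If $Q_{jj}=0$, the $j$-th row and column vanish. Rescale the other coordinates so that $Q_{jj}=1$. The trace is then at most $n$, so at most $n/2$ eigenvalues exceed 2. Hence the Hessian is nonpositive on a subspace of dimension at least $n/2>|C|$. This subspace contains a unit vector $d$ orthogonal to $A_i-O_i$ for every $i\in C$. Both can be found by Gaussian elimination.

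*The step.* We move to whichever of $z\pm\eta d$ has the smaller potential. Both points lie in $[0,1]^D$, and locked rows keep Eq. 4.

Everywhere in the cube, a partial derivative of $P_i$ of order $r\le3$ is at most $K^rP_i$ in absolute value. Since $\|d\|_1\le K$, the $r$-th derivative along $d$ is at most $K^{2r}P_i$ in absolute value. Within distance $\eta$ along $d$, therefore, $P_i$ grows by a factor of at most $e^{K^2\eta}$, and the linear part of $F_i$ grows by at most $2K^3\eta$. An unlocked row starts with $F_i<1/2$, so it has $F_i<1$ on the whole segment and keeps Eq. 4.

Now average the Taylor expansions of $\Psi$ at $z+\eta d$ and $z-\eta d$. The first-order terms cancel. The first sum in $\Psi$ contributes $-\eta^2$, and the Hessian above contributes at most 0. The remainder is at most $\frac46\ell K^6\eta^3\le\eta^2/2$. Each step thus lowers $\Psi$ by at least $\eta^2/2$. Since $0\le\Psi\le D+4\ell$, the process stops after polynomially many steps.

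*The output.* Set all coordinates below $\eta$ to zero. This changes the left side of Eq. 4 by at most $2K^2\eta<\delta/2$, so it remains positive. There are at most $2|C|$ free coordinates, and each coordinate above $1-\eta$ contributes at least $1/2$ to $\Psi$. The support therefore has size at most $2\Psi$. The initial potential is at most $2\sum_jz_j^0+4\sum_iF_i(z^0)$, which gives the bound. □

### 3.3 The Upper Bounds

*Proof of Theorem 1(i), apart from the running time.* Suppose first that $Z=\ell/k$. By Theorem 2, $O(H/\gamma^2)$ samples make the probability of a mistake at most $1/(2Z)$ for each training tree. In (b) we use the better of the two linear scores. With probability at least $1/2$, there are at most $k$ mistakes.

Suppose now that $Z=\gamma\sqrt\ell$. We construct a classifier with no mistakes, using one of three variants:

1. clipping with $T=1$, for setting (c);
2. filtering with $T=\tau<Z$, for setting (b);
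3. clipping with $T=8Z$, for settings (a) and (b). Here the clipping serves only in the analysis, and the output is linear.

Draw $D$ independent copies of $J$. Let $\xi_{ij},\psi_{ij},U_{ij}$ refer to tree $i$ and draw $j$, and put $A_{ij}=\theta U_{ij}$. Put $O_{ij}=0$ in the first two variants, and $O_{ij}=\theta|\xi_{ij}-\psi_{ij}|$ in the third. Write $\kappa=\kappa_T$ and set
$$N=\frac{16\ln Z}{\kappa},\qquad\delta=\frac{N\kappa}4,\qquad z_j^0=\frac ND .$$

We want the following to hold for every $i$, the second inequality only in the third variant:
$$\frac1D\sum_je^{-A_{ij}}\le1-\frac\kappa2,\qquad\frac1D\sum_j|\xi_{ij}-\psi_{ij}|\le\frac\gamma{4T}. \tag{5}$$
Lemma 1 and Eq. 3 bound the expectations by $1-\kappa$ and $\gamma/(8T)$. The second moments of the summands are at most $\sqrt{1+T}$ and 1. Also $T\le8\sqrt\ell$ and $1/\gamma\le\sqrt\ell$. By Chebyshev's inequality and a union bound, Eq. 5 holds with probability at least $1/2$ for some $D\ge N$ that is polynomial in $\ell$.

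Assume Eq. 5. Using $1+a\le e^a$,
$$P_i(z^0)\le e^{\delta/2-N\kappa/4}=Z^{-2}.$$
In the third variant we also have
$$\frac2\delta\,O_i\cdot z^0\le\frac{8}{\kappa}\cdot\frac{\theta\gamma}{4T}=\frac8T=\frac1Z.$$
Thus $F_i(z^0)\le1$, and Lemma 2 returns a vector $z$.

In the first two variants, the score $\sum_jz_j(\psi_j+b)$ makes no mistakes. It uses at most
$$4N+\frac{8\ell}{Z^2}=O\Bigl(\frac{T\ln Z}{\gamma^2\ln(1+T)}\Bigr)$$
fragments, since $\ell/Z^2=1/\gamma^2$.

In the third variant, $\theta y_i(\xi_{ij}+b)\ge A_{ij}-O_{ij}$, so the linear score $\sum_jz_j(\xi_j+b)$ makes no mistakes. It uses at most $4N+16\ell/Z=O(Z/\gamma^2)$ fragments.

This settles (a) and (c). In (b) with $\tau<Z$, take the better of the last two variants. If $\tau\ge Z$, then $H\ge Z\ln Z/\ln(1+Z)\ge Z/2$, and the third variant suffices. □

## 4 Previous Work

Feature mining in kernel spaces was studied by Kudo and Matsumoto (2003) and by Suzuki and Isozaki (2005). The norm bound of P&M is aimed at $\lambda<1/\nu$, where $\nu$ is the largest tree size. Random projections give a dimension of $O(\gamma^{-2}\log\ell)$ (Balcan et al., 2006), and distributed tree kernels compute low-dimensional embeddings of fragment vectors (Zanzotto and Dell'Arciprete, 2012). In both cases, a coordinate mixes many fragments.

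For the selection of original features in an SVM, the closest guarantee that we know is due to Paul et al. (2015). They preserve margin and radius with a number of rescaled features proportional to the rank of the data. They also preserve the margin on the support vectors with a number proportional to the number of support vectors. Both quantities can be $\ell$. We ask only for correct classification, and obtain bounds that are sublinear in $\ell$.

The closest techniques come from discrepancy theory. Grønlund et al. (2019) use the theorem of Spencer (1985) to reduce a vote of $[-1,1]$-valued hypotheses to $O(v^{-2}\log(2+\ell v^2))$ terms while losing at most $v$ in margin. They prove this optimal for such votes. Applied to our clipped votes, their theorem has $v$ of order $\gamma^2$, and so gives a factor $\gamma^{-4}$. For filtered votes it gives $\tau^2\gamma^{-4}$. Lemma 2 works with exponential moments, and lowers these factors to $\gamma^{-2}$ and $\tau\gamma^{-2}/\ln(1+\tau)$.

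Reis and Rothvoss (2022) show that a convex combination of vectors in the Euclidean unit ball of $\mathbb R^\ell$ is within $O(\sqrt{\log\ell}/N)$ of an average of $N$ of them, in the maximum norm. Applied to the normalized columns of the data matrix, this already yields $O(\sqrt{\ell\log\ell}/\gamma)$ features. A dimension-free bound of Komlós type would remove the logarithm through their reduction. We allow unequal weights and need no such bound.

Several of our ingredients are borrowed. Sparsification by sampling goes back to Maurey (Pisier, 1981) and, for margins, to Schapire et al. (1998). Clarkson et al. (2012) sample coordinates by squared weight and clip the resulting estimate. The product in Lemma 2 is the square root of a pessimistic estimator (Raghavan, 1988). Locking endangered rows follows Lovett and Meka (2015), and choosing a direction by counting eigenvalues follows Levy et al. (2017). Bansal (2019) combines exact constraints with concentration in a related way. The sampler below adapts the idea of summing squared weights over all extensions of a prefix (Kushilevitz and Mansour, 1993).

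## 5 Sampling Fragments Efficiently

The construction of Section 3 accesses the fragment space only by drawing $J$. This can be done exactly, without listing the fragments.

**Lemma 3.** *Given a unit vector $\vec w$ as a linear combination of training vectors, a fragment with distribution $(w^{(f)})^2$ can be drawn in polynomial time.*

*Proof.* Write $w^{(f)}=\lambda^{s(f)/2}\sum_na_n\chi_f(n)$. Here $n$ ranges over the nodes of the training trees, and $a_n$ is the coefficient of $\phi(t)$ in $\vec w$ for the tree $t$ containing $n$.

A *state* is a fragment $g$ with a set $\Omega$ of *open* leaves. Its *completions* are obtained by attaching, at each open leaf, either nothing or a fragment with the same root label. If $g$ occurs at $n$, let $n_o$ be the node matched to the leaf $o$. Expanding the squares shows that the total squared weight of the completions is
$$W(g,\Omega)=\lambda^{s(g)}\sum_{n,n':\ \chi_g(n)=\chi_g(n')=1}a_na_{n'}\prod_{o\in\Omega}\bigl(1+\Delta(n_o,n'_o)\bigr).$$
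This is computable in polynomial time.

Start with a single production, all of whose leaves are open, chosen with probability $W$. While an open leaf remains, take the leftmost one. Either close it, or expand it by a production from the training set and open its new leaves. These options partition the completions of nonzero weight, and we choose among them in proportion to $W$.

The probabilities telescope to $(w^{(f)})^2$. Every state reached has $W>0$, so its fragment occurs in a training tree. Each step decides one node, so the number of steps is at most the number of nodes of the largest tree. □

**Algorithm 5.1:** SAMPLE_AND_THIN($\vec w,b,\gamma$)

```
choose the variant and T, N, D as in Section 3.3
repeat
    draw D fragments by Lemma 3
    compute A and O on the training set
until Eq. 5 holds
z ← output of Lemma 2, started at (N/D, ..., N/D)
return the fragments with z_j > 0, and their weights
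```

The loop runs at most twice in expectation, and the counts and weight of a given fragment are found by direct matching. Under Eq. 5, the parameter $K$ of Lemma 2 is polynomial in $\ell$. When $Z=\ell/k$, we instead repeat the sampling of Theorem 2 until there are at most $k$ mistakes. This completes the proof of Theorem 1(i).

**Remark 3.** *Ranking by weight cannot replace sampling. Take three trees with disjoint symbols, each a root above distinct pre-terminals, of which they have $m$, $Cm$ and $Cm$. Give them the labels $+,+,-$. The normalized vectors are orthonormal, the margin exceeds $1/2$, and $\vec w\propto\vec x_1+\vec x_2-2\vec x_3$. The vector $\vec x_1$ has more than $2^m$ nonzero entries, all at least $e^{-O(m)}$ for fixed $\lambda$. The entries of $\vec x_2$ and $\vec x_3$ are at most $(1+\lambda)^{-Cm/2}$. For a large constant $C$, the $2^m$ heaviest fragments thus all belong to the first tree, and cannot distinguish the other two. A single fragment of the third tree separates the set.*

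## 6 Hard Training Sets

We now prove Theorem 1(ii). We build small sets with constant margin, called blocks, and then combine many copies of them.

### 6.1 From Count Vectors to Trees

Fix $0<\lambda<1$ and an integer $L\ge2/(1-\lambda)$, so that $L\ge3$. Put
$$\Lambda=\frac{L\lambda}{1-\lambda},\qquad\beta=\sqrt{\lambda/\Lambda}=\sqrt{\frac{1-\lambda}L}.$$
A symbol is *private* if it is used only once in the whole training set.

We encode a nonzero vector $a\in\mathbb Z_{\ge0}^D$ as a unary chain. For each $j$, the chain has $a_j$ segments. Each consists of $L-2$ private nodes followed by two nodes labeled $X_j$ and $Y_j$. The chain ends in a private leaf.

The fragment $X_j\to Y_j$, called *atom* $j$, occurs $a_j$ times. Every other fragment contains a private symbol, and so occurs once in the training set. The multiplicity of the tree is $\max_ja_j$.

The chain has $\nu=L\|a\|_1$ productions, so
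$$\|\phi\|^2=\sum_{s=1}^{\nu}(\nu-s+1)\lambda^s+\lambda\sum_j(a_j^2-a_j).$$
The first sum is at most $\nu\lambda/(1-\lambda)$. Extending it to all $s\ge1$ adds only nonpositive terms, so it is at least $\frac{\lambda}{1-\lambda}\bigl(\nu-\frac\lambda{1-\lambda}\bigr)\ge\frac{\nu\lambda}{2(1-\lambda)}$. Since $\lambda\le\Lambda$,
$$\tfrac12\Lambda\|a\|_1\le\|\phi\|^2\le\Lambda\|a\|_2^2. \tag{6}$$

Let $\vec u$ be the unit vector with entry $1/\sqrt D$ on each atom. An *$(m,n,\varepsilon)$-block* is a list of $m$ labeled chains with two properties.

- **(B1)** For some $p\ge\beta$, positive examples have $\vec u\cdot\vec x\ge p$ and negative examples have $\vec u\cdot\vec x\le3p/4$.
- **(B2)** Every linear classifier that uses at most $n$ atoms, and no other fragments, makes at least $\varepsilon m$ mistakes.

**Lemma 4.** *Let $\gamma\le\beta/8$, and suppose there is a block with $m\le Z^2$, $n\le Z$ and $\varepsilon\ge12/Z$. Then there is a training set of $\ell$ trees, with margin $\gamma$ and the same multiplicities, on which every linear classifier with at most $\beta^2n/(256\gamma^2)$ fragments makes more than $k$ mistakes.*

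*Proof.* Take $G=\lfloor\beta^2/(64\gamma^2)\rfloor\ge\beta^2/(128\gamma^2)$ copies of the block on disjoint sets of atoms. Since $Gm\le Z^2/\gamma^2\le\ell$, we can repeat each example $q=\lfloor\ell/(Gm)\rfloor$ times, with $qGm\ge\ell/2$. Add further repetitions to reach $\ell$ trees. Every repetition gets fresh private symbols.

Let $\vec w$ be the sum of the $G$ vectors $\vec u$, divided by $\sqrt G$, and let $b=-7p/(8\sqrt G)$. By (B1), the margin is at least $p/(8\sqrt G)\ge\gamma$.

Consider a classifier on $N\le Gn/2$ fragments, and note that $N\le Z/\gamma^2\le\ell/Z$. Deleting its fragments other than atoms changes the scores of at most $N$ trees. At least $G/2$ copies of the block contain at most $n$ selected atoms. By (B2), the original classifier makes at least
$$\frac G2\,q\,\varepsilon m-N\ \ge\ \frac{\varepsilon\ell}4-\frac\ell Z\ \ge\ \frac{2\ell}Z\ >\ k$$
mistakes. □

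### 6.2 Nested Cells

In the first block, an atom takes large values on rare negative examples, and this happens at every scale. Either normalization or repetition can produce the large values.

**Lemma 5.** *For every integer $h\ge2$ there is an $(m,2^{h-2},2^{-h-4})$-block with $m<2\cdot4^h$. It has multiplicity 1 for the normalized kernel, and multiplicity at most $2^h$ for the plain kernel.*

*Proof.* Take $D=4^h$ atoms and split them recursively into four equal parts. At depth $i=0,\dots,h$ there are $4^i$ *cells*, each with $4^{h-i}$ atoms. A cell of depth $i$ gives $2^{h-i}$ examples, which are positive if $i=0$ and negative otherwise. Thus $m=\sum_i2^{h+i}<2\cdot4^h$.

Such an example contains each atom of its cell once for the normalized kernel, and $2^i$ times for the plain kernel. By Eq. 6, each of these atoms has the feature value
$$p\,2^{i-h}\rho_i,\qquad\text{with } p\ge\beta\text{ and }1\le\rho_i\le\sqrt2 .$$
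Indeed, for the normalized kernel we take $p=\beta$. For the plain kernel $R^2\le\Lambda4^h$, and we take $p=2^h\sqrt\lambda/R$ and $\rho_i=1$. It follows that $\vec u\cdot\vec x=p2^{-i}\rho_i$, which gives (B1).

For (B2), it suffices to show that a classifier on at most $2^{h-2}$ atoms makes at least $2^{h-3}$ mistakes. If its bias is nonnegative, it errs on every depth-$h$ cell whose atom is not selected, and we are done.

Otherwise, scale the bias to $-1$ and absorb $p$ into the weights. A cell $B$ of depth $i$ then has score $2^{i-h}\rho_iv(B)-1$, where $v(B)$ is the sum of the weights of its atoms. Let $n(B)$ be the number of selected atoms in $B$, and $e(B)$ the number of mistakes on examples of cells strictly inside $B$. We claim that
$$\min\{v(B),2^{h-i}\}\le n(B)+2e(B). \tag{7}$$

At depth $h$, either $n(B)=1$ or $v(B)=0$, so Eq. 7 holds. Let $i<h$. If a child of $B$ is misclassified, then $e(B)\ge2^{h-i-1}$ and Eq. 7 holds. If not, every child $B'$ has $v(B')<2^{h-i-1}$. By induction, $v(B')\le n(B')+2e(B')$, and summing over the children proves Eq. 7.

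If the root cell is misclassified, there are $2^h$ mistakes. Otherwise its weight exceeds $2^h/\sqrt2>2^{h-1}$. Eq. 7 then gives $2^{h-1}\le2^{h-2}+2e$ at the root, so $e\ge2^{h-3}$. □

### 6.3 All Small Subsets

**Lemma 6.** *For all integers $r,\tau\ge1$, the plain kernel has an $(m,r\tau,1/m)$-block of multiplicity at most $\tau$, with $m\le(7\tau^2)^r$.*

*Proof.* Take $D=2r\tau^2$ atoms. The only positive example contains every atom once. Each set of $r$ atoms gives a negative example, which contains each of them $\tau$ times. Thus
$$m=1+\binom Dr\le1+(2e\tau^2)^r\le(7\tau^2)^r.$$

By Eq. 6, $R^2\le\Lambda D$. The positive example has $\vec u\cdot\vec x=p:=\sqrt{\lambda D}/R\ge\beta$, and the negative ones have $\vec u\cdot\vec x=p\,r\tau/D\le p/2$. This gives (B1).

Given at most $r\tau$ atoms, extend them to exactly $r\tau$ and split these into $\tau$ sets of size $r$. On the selected coordinates, the positive example is the average of the $\tau$ corresponding negative examples. No linear classifier is correct on all of them. □

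### 6.4 Results

*Proof of Theorem 1(ii).* By Lemma 4, it suffices to find blocks that meet its conditions and have $n=\Omega(H)$.

*Setting (a).* Use Lemma 5 with the largest $h$ such that $2^h\le Z/192$. Since $Z\ge768$, we have $h\ge2$. The conditions hold, and $n\ge Z/1536$.

*Setting (b).* Let $r=\lfloor\ln(Z/12)/\ln(7\tau^2)\rfloor$. If $r\ge1$, use Lemma 6. Both $m$ and $n$ are at most $(7\tau^2)^r\le Z/12$, so the conditions hold, and $n=r\tau=\Omega(\tau\ln Z/\ln(1+\tau))$.

If $r=0$, then $Z<84\tau^2$. This implies $\tau\ge4$ and $H=O(\min\{Z,\tau\})$. Use Lemma 5 with the largest $h$ such that $2^h\le\min\{\tau,Z/192\}$.

*Setting (c).* Use the construction for (b) with $\tau=1$, for which $n=\Omega(\ln Z)$. Prepend private nodes to the negative chains until they are as long as the positive ones. This changes neither $R$ nor the plain feature values of the atoms, so the proofs of Lemmas 4 and 6 still apply.

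All trees now have the same norm, so the two kernels coincide. Each fragment takes at most one nonzero value on the training set. Every clipped classifier therefore agrees there with a linear classifier on the same fragments, and the bound carries over. □

**Remark 4.** *For all $\lambda\le1/2$ we may take $L=4$, which gives $\beta^2\ge1/8$. The lower bounds then hold with absolute constants, however small the decay factor is.*

## 7 Conclusions

We have determined, up to constant factors, the worst-case number of fragments that a re-optimized tree kernel model needs. The decay factor influences the margin, but for a given margin it does not change the order of this number. What changes it is the possibility that a fragment takes a large value on a few trees, through repetition or through normalization. Clipping removes both effects, and lowers the dependence on the sample size from a square root to a logarithm.

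The lower bounds use grammars that grow with the training set, and they do not cover $\lambda=1$. We have not run experiments. Comparing sampled and clipped fragments with the heaviest ones on parsed text would be the natural next step.
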